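\documentclass[11pt]{article}
\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\up}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Can Graphs Represent Wireless Interference Without Loss?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interference in the SINR model adds up, whereas a conflict graph sees only pairs of links. Halld\'orsson and Tonoyan showed that, under power control, replacing the former by the latter costs a factor of $\Theta(\log^*\Delta)$, where $\Delta$ is the largest ratio of link lengths.

We show that this price comes from giving each link a single vertex. We let a link have several vertices, its \emph{modes}, and call a set of links \emph{certified} if its members can choose pairwise non-adjacent modes. Consider any $n$ links in a doubling metric, with arbitrary given powers, thresholds and noise, and fix $\epsilon>0$. We construct a graph with $n^{O(1)}$ vertices in which every certified set is feasible, and every set that tolerates $1+\epsilon$ times its interference is certified. Thus, up to an arbitrarily small fixed margin, $O(\log n)$ bits per link make geometric interference a pairwise relation. With no margin, the cost is at most $3$. The result includes uniform power, and it extends to power control with size polynomial in $n$ and the logarithm of the spread of the nodes.

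We also determine what fewer modes achieve. For power control with a common threshold in fading metrics, the price with $M$ modes per link is $\Theta(\max\{1,\log^*\Delta-\log^*M\})$. The upper bound is attained by constant-simplicial graphs. The lower bound holds on the line, for all graphs and even for hypergraphs of bounded rank.
\end{abstract}

\section{Introduction}

\mypara{Wireless scheduling}
A wireless scheduler decides which transmissions may share a time slot. In the physical (SINR) model~\cite{GK00}, a transmission, or \emph{link}, succeeds when its signal exceeds the noise plus the sum of all interfering signals by a prescribed factor. A set in which all links succeed is \emph{feasible}. Many algorithms and protocols are instead designed for a \emph{conflict graph}, where the admissible sets are the independent ones. A sum of many small terms is not visible in any one pair of links, so the two descriptions disagree.

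Halld\'orsson and Tonoyan~\cite{HT15} asked how large the disagreement has to be. Call a graph on the links \emph{sound} if its independent sets are feasible, and say that it has \emph{cost} $\rho$ if every feasible set is a union of $\rho$ independent sets. For unrestricted power control in fading metrics, they gave sound graphs of cost $O(\log^*\Delta)$, where $\Delta$ is the largest ratio of link lengths. They proved a matching lower bound for formulations obeying natural axioms. They left open which abstractions exist in other settings, and singled out uniform power.

\mypara{Capturing interference with modes}
Suppose that a receiver tolerates any $k$ of a large number of interferers, but not $k+1$. No graph on the links expresses this when $k\ge2$. It is easy to express if each interferer picks one of $k$ tickets, and two interferers conflict when they pick the same ticket. This is again an ordinary unweighted graph, in which a link owns several vertices. We call them its \emph{modes}. A set of links is \emph{certified} if its members can choose pairwise non-adjacent modes. Soundness and cost are defined as before, with certified sets in place of independent sets.

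In a network, every sender takes part in $n$ sums with different coefficients, and a ticket for each sum would require exponentially many modes. Nor can a link leave a partial sum for a third link to check. Independence is preserved when vertices are deleted, so the third link need not be present. The question is whether a graph of reasonable size can nevertheless control all the sums at once.

\mypara{Our results}
Our main result (Thm.~\ref{T:main}) is that it can, with any fixed accuracy. Take $n$ links in a doubling metric with given powers, and fix $\epsilon>0$. There is a graph with $n^{O(1)}$ modes per link such that
\[
 \text{feasible under $1+\epsilon$ times the interference}
 \;\Longrightarrow\; \text{certified}
 \;\Longrightarrow\; \text{feasible}.
\]
No link is dropped and no set is split. The powers, the thresholds and the noise are arbitrary, the path-loss exponent is any positive constant, and the size does not depend on $\Delta$. For sets with no margin at all, the cost is at most $3$. In particular, uniform power has a graph abstraction of constant cost. The same guarantees hold when links choose from finite menus of powers and rates, with size polynomial in the total length of the menus. They also hold under unrestricted power control, with size polynomial in $n$ and the logarithm of the spread of the nodes (Sec.~\ref{S:implications}).

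We then return to the setting of~\cite{HT15}, power control with a common threshold in fading metrics, and find the price of abstraction for every number $M$ of modes. It is
\[
 \Theta\bigl(\max\{1,\ \log^*\Delta-\log^*M\}\bigr)
\]
(Thms.~\ref{T:few} and~\ref{T:lower}). For example, $\log\log\log\Delta$ modes give constant cost, while no constant number of modes does. The graphs in this upper bound are constant-simplicial, which is the property behind the algorithms of~\cite{HT15}. The lower bound needs no axioms. It applies to graphs tailored to the instance and to hypergraphs of bounded rank, so neither of these can replace modes.

\mypara{Related work}
Conflict graphs are a standard tool for computing wireless throughput~\cite{JPPQ03}. Worst-case analysis of the SINR model began with~\cite{MW06}, and Kesselheim~\cite{K11} gave the sufficient condition for feasibility under power control on which~\cite{HT15} builds. Edge-weighted conflict graphs~\cite{HKV11} can encode SINR constraints, but they keep the sums in their definition of independence.

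The closest work is~\cite{HT15} and its sequels. Cost $O(\log\log\Delta)$ is possible with oblivious powers~\cite{HT15b}. For links with individual thresholds, the price is doubly logarithmic in the diversity of lengths and thresholds~\cite{AHT17}; see~\cite{HT21} for a unified account. These papers use copies of a link to model physical choices such as its rate. Our modes serve another purpose: they are needed even when all physical parameters are fixed. To our knowledge, no sound graph representation of polynomial size and constant cost had been published for uniform power or for power control.

Modes resemble extended formulations~\cite{Y91} and proof labeling schemes~\cite{KKP10}, except that every test involves two links and no link can detect the absence of another. We borrow several tools. Well-separated pairs are the usual way of approximating $n$-body sums~\cite{CK95,HM06}. Charging a pair to its smaller side comes from semi-separated decompositions~\cite{AH12}. Path decompositions with telescoping code lengths come from labeling schemes for trees~\cite{AGKR04}. Sec.~\ref{S:few} starts from the graph and the packing estimates of~\cite{HT15}. The instance in Sec.~\ref{S:lower} has the recursive shape used in~\cite{HM12,HT15}, with Ramsey's theorem taking the place of the axioms.

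\mypara{Issues of models}
The two constructions have different strengths. The first settles what graphs can express. It is built from the link set and then serves all its subsets, hence all weights and traffic demands. Its exponent grows as $\epsilon$ decreases, and we do not claim that its independent sets are easy to optimize over. The second loses a constant factor and needs power control, but it is small and algorithmically tractable. We leave open whether $o(\log n)$ bits per link suffice in Thm.~\ref{T:main}.

\mypara{Roadmap}
Sec.~\ref{S:defs} has the definitions. Sec.~\ref{S:tools} develops two tools, which Sec.~\ref{S:main} combines into the main theorem. Sec.~\ref{S:few} gives the graphs with few modes and does not depend on these tools. Implications are in Sec.~\ref{S:implications}, and the lower bound is in Sec.~\ref{S:lower}.

\section{Definitions: Metrics, SINR, Graphs}\label{S:defs}

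\mypara{Links and Metrics}
Let $L$ be a set of $n\ge 2$ links. Link $i$ has a sender $s_i$ and a receiver $r_i$ in a metric space, and length $l_i=d(s_i,r_i)>0$. We regard the $2n$ \emph{endpoints} as distinct objects even when they share a location. We write $d_{ij}=d(s_i,r_j)$. Further, $d(i,j)$ is the least distance between an endpoint of $i$ and an endpoint of $j$, and $d(z,i)$ is the distance from a point $z$ to the nearer endpoint of $i$. Ties between lengths are broken in a fixed way. The \emph{spread} $\Phi\ge2$ is an upper bound on the ratio of any two positive distances between endpoints. Logarithms are base $2$.

The metric is \emph{doubling} if there are constants $C,m$ such that, for all $\rho\ge\rho'>0$, a ball of radius $\rho$ contains at most $C(\rho/\rho')^m$ points of mutual distance at least $\rho'$. It is \emph{fading} if also $m<\alpha$, where the constant $\alpha>0$ is the path-loss exponent.

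\mypara{SINR and Feasibility}
Given powers $P_i>0$, thresholds $\beta_i>0$ and noise $N\ge0$, a set $S\subseteq L$ has \emph{margin} $\epsilon\ge 0$ if
\[
 \frac{P_i}{l_i^\alpha}\ \ge\ \beta_i\Bigl(N+(1+\epsilon)\sum_{j\in S\setminus\{i\}}\frac{P_j}{d_{ji}^\alpha}\Bigr)
 \qquad\text{for all } i\in S .
\]
A zero distance gives an infinite term. The set is \emph{feasible} if it has margin $0$. Note that a set feasible for the thresholds $(1+\epsilon)\beta_i$ has margin $\epsilon$. We write $P(S)=\sum_{j\in S}P_j$.

Under \emph{power control}, all thresholds equal a constant $\beta$, and a set is feasible (has margin $\epsilon$) if this is so for some choice of powers. Following~\cite{HT15}, the \emph{influence} of $j$ on $i$ is $I(j,i)=(l_j/d(i,j))^\alpha$. We let $I(S)$ be the maximum, over $i\in S$, of the total influence on $i$ of the shorter links in $S$. We use the following known results.

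\begin{theorem}[\cite{BH15}]\label{T:split}
If each vertex of a digraph with non-negative arc weights has in-weight at most $W$, then the vertices can be partitioned into $\lfloor 2W\rfloor+1$ classes so that each has in-weight less than $1$ from its own class.
\end{theorem}

\begin{theorem}\label{T:influence}
Consider power control.
\begin{enumerate}[(a)]
\item \cite{K11} There is a constant $\tau>0$ such that, in any metric, every set with $I(S)\le\tau$ is feasible.
\item \cite{HT15} In a fading metric, every set that is feasible for the threshold $3^\alpha$ has $I(S)=O(1)$.
\end{enumerate}
\end{theorem}

\mypara{Graphs}
A graph is \emph{$k$-simplicial} if its vertices can be ordered so that the later neighbors of each vertex are covered by $k$ cliques.

\begin{definition}
A \emph{conflict graph with $M$ modes} for $L$ is a graph on a subset of $L\times\{1,\dots,M\}$ in which the vertices of each link form a clique. A set $S\subseteq L$ is \emph{certified} if it is the projection to $L$ of an independent set. The graph is \emph{sound} if all certified sets are feasible. Its \emph{cost} is the least $\rho$ such that every feasible set is a union of $\rho$ certified sets.
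\end{definition}

\section{Decomposing the Interference}\label{S:tools}

In this section and the next, the metric is doubling and the powers are given. We fix $\epsilon\in(0,1]$ and put
\[
 \eta=\epsilon/66,\qquad Q=n/\eta .
\]
Hidden constants depend only on $\epsilon,\alpha,C$ and $m$. For $t>0$, let $\up{t}$ be $t$ rounded up to an integer power of $1+\eta$.

\subsection{Cells, Pairs and Chains}

We group the sender-receiver distances into blocks of nearly equal value. An endpoint may lie in $\Omega(n)$ blocks, too many to describe in a mode. We therefore make one side of each block responsible for it, in such a way that each endpoint is responsible for only $O(\log n)$ blocks.

\mypara{Cells}
Let $K\ge10$ be a constant fixed below. Choose an integer $k_0$ such that $K2^{k_0}$ is at most the least positive distance between endpoints. The \emph{centers} of level $k_0$ are the locations of the endpoints. The centers of level $k+1$ are a maximal subset of those of level $k$ with mutual distances at least $2^{k+1}$. The parent of a level-$k$ center is a nearest level-$(k+1)$ center. We stop when one center remains.

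The \emph{cell} of a level-$k$ center consists of the endpoints below it in this tree. They are within distance $2^{k+1}$ of the center. Cells of different levels are regarded as different. Let $w(A)$ be the number of endpoints within distance $3\cdot2^k$ of the center of a level-$k$ cell $A$.

\mypara{Pairs}
For endpoints $x,y$ at positive distance, take the highest level $k$ at which the centers of their cells $A\ni x$ and $B\ni y$ are at distance at least $K2^k$. We call $p=(A,B)$ a \emph{pair}, and write $A_p$, $B_p$, $k_p$ and $D_p$ for its two cells, its level and the distance between its centers. All members of $A\times B$ yield the same pair, so $(x,y)$ belongs to exactly one pair.

By maximality of the level, $K2^{k_p}\le D_p\le(2K+4)2^{k_p}$. Hence each cell is in $O(1)$ pairs. Since $|d(x,y)-D_p|\le4D_p/K$, we can fix $K$ so that
\begin{equation}\label{E:approx}
 (1+\eta)^{-1}\le \bigl(d(x,y)/D_p\bigr)^\alpha\le1+\eta\qquad\text{for all }x\in A_p,\ y\in B_p .
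\end{equation}
Moreover, if $x$ lies in one cell of $p$ and $z$ is counted by $w$ for the other cell, then
\begin{equation}\label{E:ring}
 \tfrac12K2^{k_p}\le d(x,z)\le4K2^{k_p}.
\end{equation}
We think of $A_p$ as sending and of $B_p$ as receiving. If $w(A_p)\le w(B_p)$, then $p$ is \emph{sender-light} and its light cell is $A_p$. Otherwise, $p$ is \emph{receiver-light} and its light cell is $B_p$.

\mypara{Chains}
The \emph{size class} of a cell $A$ is $\lfloor\log|A|\rfloor$. At most one child of a cell has the same size class as the cell. The tree thus splits into maximal vertical paths of constant size class, which we call \emph{chains}. The cells containing a given endpoint lie on at most $1+\log 2n$ chains.

A pair $p$ is \emph{attached} to a chain $H$ if $p$ is sender-light and $B_p\in H$. Its \emph{share} is
\[
 \sigma_p=w(A_p)/W_H,\qquad\text{where } W_H=\sum_{p'\text{ attached to }H}w(A_{p'}).
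\]
An endpoint $y$ in the lowest cell of $H$ lies in $B_p$ for every $p$ attached to $H$. Since $(x,y)$ belongs to at most one pair, the cells $A_p$ of these pairs are disjoint.

\begin{lemma}\label{L:light}
Let $x$ be an endpoint.
\begin{enumerate}[(a)]
\item There are $O(\log n)$ pairs whose light cell contains $x$.
\item The sender-light pairs $p$ with $x\in A_p$ satisfy $\sum_p\log(1/\sigma_p)=O(\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu(k)$ be the number of endpoints within distance $2^k$ of $x$, and let $g(k)=\log(\nu(k+1)/\nu(k))$. Then $g\ge0$ and $\sum_kg(k)\le\log2n$. If $A$ is the level-$k$ cell of $x$, then $w(A)\ge\nu(k)$. Put $c=\lceil\log8K\rceil$.

(a) Suppose that $x$ is in the light cell of a pair $p$ of level $k$. The sets counted by $w(A_p)$ and $w(B_p)$ are disjoint, and both lie within distance $2^{k+c}$ of $x$. Hence $\nu(k+c)\ge2\nu(k)$, that is, $g(k)+\dots+g(k+c-1)\ge1$. This happens for at most $c\log2n$ levels $k$, and each level contributes $O(1)$ pairs.

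(b) Let $x\in A_p$, with $p$ attached to $H$. Let $h$ be the highest level of a pair attached to $H$, and let $y$ be an endpoint in the lowest cell of $H$. By~\eqref{E:ring}, the distance from $y$ of an endpoint counted in $W_H$ determines the level of the corresponding pair up to $O(1)$ choices. So each endpoint is counted $O(1)$ times in $W_H$. All counted endpoints, $x$ among them, are within distance $4K2^h$ of $y$. Therefore $W_H=O(\nu(h+c))$, and
\begin{equation}\label{E:telescope}
 \log(1/\sigma_p)\le O(1)+\sum_{k=k_p}^{h+c-1}g(k).
\end{equation}

We claim that a given $k$ occurs in~\eqref{E:telescope} for only $O(1)$ pairs $p$. If it occurs for $p$, put $k'=\min\{k,h\}$, so that $k-c<k'\le k$ and $k_p\le k'\le h$. The chain $H$ has a cell of level $k'$. This cell contains $B_p$, so its center is within distance $5K2^{k'}$ of $x$. There are $O(1)$ such cells for each of the $c$ values of $k'$. The cell determines $H$, and $H$ and $x$ determine $p$, which proves the claim. Summing~\eqref{E:telescope} and using (a) gives (b).
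\end{proof}

\subsection{Measuring Total Power by Pairwise Tests}

The next tool lets the senders of a cell establish a bound on their total power. They occupy disjoint intervals of a line, with lengths proportional to their powers, and any two of them check that their intervals are not far apart. One arrangement on the line serves all cells. As the powers may differ enormously, a sender stores only the $O(\log n)$ bits of its location that are near the scale of its own power.

For $S\subseteq L$ and a cell $A$, let $S(A)$ be the set of links of $S$ with sender in $A$. Let $S'(A)$ be $S(A)$ without its most powerful link, with ties broken in a fixed way.

\begin{lemma}\label{L:meter}
Each link $j$ can be given a set of $n^{O(1)}$ \emph{meters}, each specifying a \emph{reading} $T_j(k)\in(0,\infty]$ for every level $k$, and meters of distinct links can be declared compatible or not, so that the following hold.
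\begin{enumerate}[(a)]
\item Suppose that the links of a nonempty set $J$ have their senders in one cell of level $k$ and hold pairwise compatible meters. If $T_j(k)\le t\le QP_j$ for all $j\in J$, then $(1-\eta)P(J)\le t$.
\item The links of any $S\subseteq L$ can choose pairwise compatible meters such that, for each level-$k$ cell $A$ and each $j\in S(A)$,
\begin{equation}\label{E:reading}
 T_j(k)\le\begin{cases}\up{P(S(A))}&\text{if this value is at most }QP_j,\\ \infty&\text{otherwise,}\end{cases}
\end{equation}
with equality if $A=A_p$ for a sender-light pair $p$. The same is true with $S'(A)$ in place of $S(A)$ throughout.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_j$ be the largest integer power of $2$ not exceeding $\eta P_j$, and let $Z$ be the least power of $2$ with $Z\ge6Q/\eta$. Then $Zu_j>3QP_j$. A meter of $j$ has three parts.
\begin{itemize}
\item An \emph{offset} $o_j\in\{0,u_j,\dots,(Z-1)u_j\}$.
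\item An \emph{entry level} $e_j$. It is $k_0$, or $\infty$, or a level at which the cell of $s_j$ gains endpoints.
\item The readings. They equal $\infty$ below $e_j$. From $e_j$ upwards they are non-decreasing, and each is $\infty$ or an integer power of $1+\eta$ in $[P_j,QP_j]$. They may change only at \emph{marked} levels. These are $e_j$ and those higher levels at which the size class of the cell of $s_j$ increases, or at which this cell is $A_p$ for a sender-light pair $p$.
\end{itemize}
There are $O(n)$ offsets and $O(n)$ entry levels. By Lemma~\ref{L:light}(a), there are $O(\log n)$ marked levels. The readings thus form a non-decreasing sequence of length $O(\log n)$ over $O(\log n)$ values, and there are $2^{O(\log n)}$ such sequences.

Two meters are compatible if one of their entry levels is $\infty$. Otherwise, for meters of $j$ and $j'$, the \emph{test level} is the lowest $k\ge\max\{e_j,e_{j'}\}$ at which $s_j$ and $s_{j'}$ share a cell. The meters are compatible if there is a real number
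\[
 \xi_{jj'}\equiv o_{j'}-o_j\pmod{Z\min\{u_j,u_{j'}\}}
\]
such that the intervals $[0,(1-\eta)P_j)$ and $[\xi_{jj'},\xi_{jj'}+(1-\eta)P_{j'})$ are disjoint and fit together in an interval of length $\max\{T_j(k),T_{j'}(k)\}$. This relation is symmetric.

(a) All entry levels in $J$ are at most $k$, since the readings are finite. So all test levels in $J$ are at most $k$, and the readings used in the tests are at most $t$. In particular, $|\xi_{jj'}|\le t$. Put $\xi_{jj}=0$ and $U=Z\min_{j\in J}u_j>3t$, and fix $j_0\in J$. Every modulus in a test is a multiple of $U$. Thus $\xi_{j_0j'}-\xi_{j_0j}-\xi_{jj'}$ is a multiple of $U$ of absolute value at most $3t$, and must be zero.

It follows that the intervals $[\xi_{j_0j},\xi_{j_0j}+(1-\eta)P_j)$, $j\in J$, are pairwise disjoint, and that any two fit in an interval of length $t$. So does each single one, as $P_j\le T_j(k)$. Considering the leftmost and the rightmost interval, we see that the total length is at most $t$.

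(b) The proof is the same for $S$ and $S'$. The sets $S(A)$ grow along the tree and are disjoint for disjoint cells. We can therefore order $S$ so that each $S(A)$ is contiguous. Let $e_j$ be the lowest level of a cell $A$ with $j\in S(A)$, or $\infty$ if there is none. At marked levels, define the readings by equality in~\eqref{E:reading}. By monotonicity, \eqref{E:reading} then holds at all levels from $e_j$ upwards.

Let $X_j$ be the total power of the links preceding $j$, let $\tilde X_j$ be $X_j$ rounded up to a multiple of $u_j$, and put $o_j=\tilde X_j\bmod Zu_j$. Then
\[
 [\tilde X_j,\tilde X_j+(1-\eta)P_j)\subseteq[X_j,X_j+P_j).
\]
Consider links $j,j'$ with test level $k$ and common level-$k$ cell $A$. Both are in $S(A)$, so their intervals are disjoint and fit in length $P(S(A))$. The level $k$ is marked for at least one of them. Indeed, either $k$ is one of the two entry levels, or the senders lie in different children of $A$, one of which has a smaller size class than $A$. Thus one of the two readings is at least $P(S(A))$, and $\xi_{jj'}=\tilde X_{j'}-\tilde X_j$ shows compatibility.
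\end{proof}

\section{Capturing Feasibility with Modes}\label{S:main}

\begin{theorem}\label{T:main}
Fix $\epsilon\in(0,1]$. Let $L$ be a set of $n$ links in a doubling metric, with arbitrary given powers, thresholds and noise. There is a sound conflict graph for $L$ with $n^{O(1)}$ modes that certifies every set of margin $\epsilon$. The exponent depends only on $\epsilon$, $\alpha$ and the doubling constants $C,m$.
\end{theorem}

The idea is as follows. A receiver divides the interference that it can tolerate among $O(\log n)$ accounts. Each of its receiver-light pairs gets an account, which is checked against the senders' meters. The other pairs may be numerous, but they are attached to $O(\log n)$ chains. For these the senders do the adding: each pair occupies a segment of a line belonging to its chain, and the receiver checks that the segments lie within its budget.

One term needs special care. A link's own signal may be so large that it hides the interference in any rounded sum containing it. We keep it out of the sums by means of a second meter, which omits the most powerful sender, and a second line for each chain.

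\subsection{The Conflict Graph}

\mypara{Loads}
Link $i$ tolerates interference $\mu_i=P_i/(\beta_il_i^\alpha)-N$. If $\mu_i<0$, it gets no vertex. If $\mu_i=0$, it gets one vertex, adjacent to all others. If $d_{ji}=0$, all vertices of $i$ are adjacent to all vertices of $j$. These rules are exact, and we disregard such links and pairs of links from now on.

Call $i$ \emph{loud} if $P_i/l_i^\alpha>2\mu_i$. Put $\theta_i=\mu_i$ if $i$ is loud, and $\theta_i=\mu_i+P_i/l_i^\alpha\le3\mu_i$ otherwise. For links $j,i$, possibly equal, let $p(j,i)$ be the pair containing $(s_j,r_i)$, and define
\[
 a_{ji}=\frac{P_j}{\theta_i\,d_{ji}^\alpha},\qquad \hat a_{ji}=\frac{P_j}{\theta_i\,D_{p(j,i)}^\alpha},
\]
except that $a_{ii}=\hat a_{ii}=0$ for loud $i$. By~\eqref{E:approx}, $a_{ji}$ and $\hat a_{ji}$ are within a factor $1+\eta$ of each other.

A set $S$ is feasible exactly when $\sum_{j\in S}a_{ji}\le1$ for all $i\in S$. If $S$ has margin $\epsilon$, then at least $\epsilon\mu_i/(1+\epsilon)\ge11\eta\,\theta_i$ of the tolerance of $i$ is unused, so
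\begin{equation}\label{E:margin}
 \sum_{j\in S}\hat a_{ji}\le(1+\eta)(1-11\eta)\qquad\text{for all }i\in S.
\end{equation}
We say that $j$ is \emph{audible} at $i$ if $\hat a_{ji}>1/Q$. In that case,
\begin{equation}\label{E:audible}
 \theta_iD_{p(j,i)}^\alpha<QP_j .
\end{equation}

\mypara{Accounts}
Every chain has two \emph{tracks}, each a copy of $[0,\infty)$. For loud $i$, we call $p(i,i)$ the \emph{special pair} of $i$; other links have no special pair. The \emph{accounts} of $i$ are its special pair, the other receiver-light pairs $p$ with $r_i\in B_p$, and both tracks of each chain that has a cell containing $r_i$. By Lemma~\ref{L:light}(a), every link has at most $q=O(\log n)$ accounts.

\mypara{Modes}
A mode of link $j$ specifies the following.
\begin{itemize}
\item Two meters, with readings $T_j$ and $T'_j$.
\item For each sender-light pair $p$ with $s_j\in A_p$, a track of the chain to which $p$ is attached, and a \emph{position} $z\in\{0,1,\dots,\lfloor1/(\eta^2\sigma_p)\rfloor\}\cup\{\bot\}$. Put $\lambda=T_j(k_p)/D_p^\alpha$. If $z\ne\bot$ and $\lambda<\infty$, then $j$ \emph{claims} the segment $[z\eta\lambda,\,z\eta\lambda+\lambda)$ of that track for $p$.
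\item A \emph{budget} for each account of $j$. The budgets are non-negative multiples of $\eta/q$ with sum at most $1-6\eta$.
\end{itemize}
There are $n^{O(1)}$ choices of meters, and at most $2^{q+q/\eta}=n^{O(1)}$ choices of budgets. The tracks and positions can be chosen in at most $\prod_p6/(\eta^2\sigma_p)$ ways, which is $n^{O(1)}$ by Lemma~\ref{L:light}. So there are $n^{O(1)}$ modes.

\mypara{Edges}
Modes of two distinct links are adjacent unless they pass all of the following tests.
\begin{enumerate}[(T1)]
\item Their first meters are compatible, and so are their second meters.
\item Any two segments that they claim on the same track are equal if claimed for the same pair, and disjoint otherwise.
\item For each of the two ways of naming the links $i$ and $j$: if $j$ is audible at $i$, then the following holds for $p=p(j,i)$.
\begin{itemize}
\item If $p$ is the special pair of $i$, with budget $b$, then $T'_j(k_p)\le b\,\theta_iD_p^\alpha$.
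\item Otherwise, if $p$ is receiver-light, with budget $b$ at $i$, then $T_j(k_p)\le b\,\theta_iD_p^\alpha$.
\item Otherwise, let $b$ be the budget of $i$ for the track that $j$ chose for $p$. Then $T_j(k_p)\le\eta\sigma_pb\,\theta_iD_p^\alpha$, or $j$ claims for $p$ a segment contained in $[0,b\theta_i]$.
\end{itemize}
\end{enumerate}
We delete every mode that fails (T3) against itself, with $j=i$. The remaining modes of each link form a clique.

\subsection{Feasibility of Certified Sets}

\begin{lemma}\label{L:sound}
Every certified set is feasible.
\end{lemma}

\begin{proof}
Fix pairwise non-adjacent modes for a set $S$, and let $i\in S$. The links that are not audible at $i$ contribute at most $n/Q=\eta$ to $\sum_{j\in S}\hat a_{ji}$. Test (T3) assigns each audible link to one account of $i$. We show that an account with budget $b$ contributes at most $b(1+\eta)/(1-\eta)$. Each use of Lemma~\ref{L:meter}(a) below has $t\le\theta_iD_p^\alpha$, so its hypothesis $t\le QP_j$ follows from~\eqref{E:audible}.

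If the account is a pair $p$, apply Lemma~\ref{L:meter}(a) with $t=b\theta_iD_p^\alpha$ to the links assigned to it, using the meters named in (T3). The contribution is at most $b/(1-\eta)$.

Suppose that the account is a track, and group the links assigned to it by their pair $p$. Those passing (T3) by the first alternative contribute at most $\eta\sigma_pb/(1-\eta)$ for each $p$, by Lemma~\ref{L:meter}(a). The shares of a chain sum to $1$, so this is at most $\eta b/(1-\eta)$ in total.

By (T2), the remaining links of a group all claim the same segment. If its length is $\lambda_p\le b\theta_i$, then they all have the reading $\lambda_pD_p^\alpha$, and they contribute at most $\lambda_p/((1-\eta)\theta_i)$. The segments of different groups are disjoint by (T2), and lie in $[0,b\theta_i]$. These links thus contribute at most $b/(1-\eta)$ in total.

Summing over the accounts, we get
\[
 \sum_{j\in S}a_{ji}\le(1+\eta)\Bigl(\eta+\frac{1+\eta}{1-\eta}(1-6\eta)\Bigr)\le(1+\eta)(1-2\eta)\le1.\qedhere
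\]
\end{proof}

\subsection{Certification of Sets with a Margin}

\begin{lemma}\label{L:complete}
Every set $S$ of margin $\epsilon$ is certified.
\end{lemma}

\begin{proof}
\emph{Meters.} Choose the first meters by Lemma~\ref{L:meter}(b) for the sets $S(A)$, and the second meters for the sets $S'(A)$. Then (T1) holds.

\emph{Segments.} For each chain, list the attached pairs $p$ with $S(A_p)\neq\emptyset$ by non-increasing level, and put $\lambda_p=\up{P(S(A_p))}/D_p^\alpha$. Assign $p$ to the second track if $\lambda_p$ exceeds the sum of $\lambda_{p'}$ over all earlier pairs $p'$ of the list, and to the first track otherwise.

On each track, lay out segments of lengths $\lambda_p$ in the order of the list. The segment of $p$ starts at the least non-negative multiple $z_p\eta\lambda_p$ of $\eta\lambda_p$ that is not before the end of the previous segment. It therefore ends no later than $1+\eta$ times the total length of itself and its predecessors on the track.

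Each $j\in S(A_p)$ chooses the track of $p$. It chooses the position $z_p$ if $z_p\le1/(\eta^2\sigma_p)$, and $\bot$ otherwise. By the equality case of~\eqref{E:reading}, if $j$ claims a segment for $p$, then it is the one just laid out. So (T2) holds.

\emph{Budgets.} Fix $i\in S$. For a pair $p$ with $r_i\in B_p$, define its load as $v_p=\sum_{j\in S(A_p)}\hat a_{ji}$. The loads sum to $\sum_{j\in S}\hat a_{ji}$, so~\eqref{E:margin} gives
\begin{equation}\label{E:loads}
 (1+\eta)\sum_pv_p\le1.
\end{equation}
Call $p$ \emph{ordinary} if $r_i\in B_p$ and $p$ is not the special pair of $i$. For ordinary $p$ we have $P(S(A_p))=v_p\theta_iD_p^\alpha$. The load of a track is the total load of the ordinary pairs assigned to it.

Give each account $(1+\eta)^2$ times its load, rounded up to a multiple of $\eta/q$. No pair is counted in two accounts. By~\eqref{E:margin}, the budgets sum to at most $(1+\eta)^3(1-11\eta)+\eta\le1-6\eta$, as required.

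It remains to verify (T3). Let $j\in S$ be audible at $i$, possibly $j=i$, and put $p=p(j,i)$. If $i$ is loud, with special pair $p^*$, then~\eqref{E:approx} gives
\begin{equation}\label{E:loud}
 P_i/D_{p^*}^\alpha>2\theta_i/(1+\eta)>\theta_i .
\end{equation}

\emph{Case 1: $p$ is the special pair.} The links of $S(A_p)\setminus\{i\}$ have total power $v_p\theta_iD_p^\alpha$, which is less than $P_i$ by~\eqref{E:loads} and~\eqref{E:loud}. Hence they form the set $S'(A_p)$. Its rounded power is at most $(1+\eta)v_p\theta_iD_p^\alpha$, and this is less than $QP_j$ by~\eqref{E:loads} and~\eqref{E:audible}. So $T'_j(k_p)\le(1+\eta)v_p\theta_iD_p^\alpha$ by~\eqref{E:reading}, and the test is passed.

\emph{Case 2: $p$ is ordinary and receiver-light.} In the same way, $T_j(k_p)\le(1+\eta)v_p\theta_iD_p^\alpha$, and the test is passed.

\emph{Case 3: $p$ is ordinary and sender-light.} Again $\up{P(S(A_p))}<QP_j$, so $T_j(k_p)=\lambda_pD_p^\alpha$. In the list of the chain of $p$, the pairs whose receiving cell contains $r_i$ form a prefix. Each ordinary pair $p'$ in it has $\lambda_{p'}\le(1+\eta)v_{p'}\theta_i$, and these lengths sum to at most $\theta_i$ by~\eqref{E:loads}.

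We claim that all predecessors of $p$ on its track are ordinary. The only other candidate is the special pair $p^*$, so suppose that $p^*$ precedes $p$ in the list. By~\eqref{E:loud}, $\lambda_{p^*}>\theta_i$. All pairs before $p^*$ are ordinary, so $p^*$ is on the second track. Since $\lambda_p\le\theta_i<\lambda_{p^*}$, the pair $p$ is on the first track. This proves the claim.

Let $b$ be the budget of the track of $p$. By the claim, the segment of $p$ lies in $[0,b\theta_i]$. If $j$ claims it, the test is passed. Otherwise $z_p>1/(\eta^2\sigma_p)$, so $b\theta_i\ge z_p\eta\lambda_p>\lambda_p/(\eta\sigma_p)$, and the first alternative of the test holds.
\end{proof}

Lemmas~\ref{L:sound} and~\ref{L:complete}, together with the count of modes, prove Thm.~\ref{T:main}.

\section{Simplicial Graphs with Few Modes}\label{S:few}

We now consider power control in a fading metric. In the graph of~\cite{HT15}, each link excludes shorter links from a fixed zone around it. We let a link open some \emph{windows} in this zone, of small total influence. A window that admits a link will also admit the much shorter links close to it. This costs only a constant factor in influence, and it is what keeps the graph simplicial.

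\begin{theorem}\label{T:few}
Consider power control in a fading metric. For every link set $L$ and every $M\ge1$, there is a sound $O(1)$-simplicial conflict graph with $M$ modes and cost $O(\max\{1,\log^*\Delta-\log^*M\})$. The hidden constants do not depend on $M$.
\end{theorem}

Let $\zeta=2/(\alpha-m)$ and $f(x)=\gamma(\log2x)^\zeta$ for $x\ge1$, where $\gamma\ge1$ is a constant fixed below. Put $\kappa=\sup_{x\ge1}f(x)/x$ and $\kappa'=2(1+\kappa)$. A link $j$ is \emph{close} to a longer link $i$ if $d(i,j)\le l_jf(l_i/l_j)$. This implies $d(i,j)\le\kappa l_i$. A set is \emph{separated} if any two of its links satisfy $d(i,j)>\min\{l_i,l_j\}$.

A \emph{window} $(z,\rho)$ consists of a point $z$ and a radius $\rho$. It \emph{admits} a link $j$ if $d(z,j)+\kappa'l_j\le\rho$.

Fix an integer $R\ge1$. If $R=1$, a link has no candidate windows. Otherwise, the candidate windows of $i$ are as follows. Their centers form a maximal set of points of mutual distance at least $l_i/R$ among the points within distance $\kappa l_i$ of $i$. Their radii are the numbers $2^tl_i/R\le2(\kappa'+1)l_i$, for integers $t\ge0$. There are $O(R^{m+1})$ candidates.

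A \emph{mode} of $i$ is a set $W$ of candidate windows with
\[
 \sum_{(z,\rho)\in W}\bigl(\rho/d(z,i)\bigr)^\alpha\le\tau_1,
\]
where $\tau_1\le2^{-\alpha}$ is a positive constant fixed below. A mode of $j$ is adjacent to a mode $W$ of a longer link $i$ if $j$ is close to $i$ and no window of $W$ admits $j$. The modes of each link form a clique. We take the largest $R$ for which the bound $2^{O(R^{m+1})}$ on the number of modes is at most $M$, or $R=1$ if there is none. Then $\log^*R\ge\log^*M-O(1)$.

\begin{lemma}\label{L:fewsound}
Links with non-adjacent modes are separated. For suitable $\gamma$ and $\tau_1$, the graph is sound.
\end{lemma}

\begin{proof}
Let $j$ be shorter than $i$. If $j$ is not close to $i$, then $d(i,j)>l_j$. If $j$ is admitted by a window $(z,\rho)$ in a mode of $i$, then both endpoints of $j$ are within distance $\rho$ of $z$, while $d(z,i)\ge2\rho$. Hence $d(i,j)\ge d(z,i)/2\ge\rho>l_j$. This proves the first statement.

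Let $S$ be certified, and let $i\in S$. As $S$ is separated, for $\rho\ge\lambda$ it has $O((\rho/\lambda)^m)$ links with length in $(\lambda/2,\lambda]$ and an endpoint in a given ball of radius $\rho$. The constants in this proof do not depend on $\gamma$ or $\tau_1$.

Consider the shorter links that are not close to $i$ and have length in $(\lambda/2,\lambda]$, where $\lambda=2^{-t}l_i$ and $t\ge 0$. They are at distance more than $\lambda f(2^t)/2$ from $i$. Grouping them by dyadic ranges of this distance, we bound their influence on $i$ by
\[
 \sum_{u\ge0}O\bigl((2^uf(2^t))^{m-\alpha}\bigr)=O\bigl(\gamma^{m-\alpha}(t+1)^{-2}\bigr).
\]
The sum over $t$ is $O(\gamma^{m-\alpha})$.

The links admitted by a window $(z,\rho)$ satisfy $\sum_jl_j^\alpha=\sum_{t\ge0}O(2^{tm}(2^{-t}\rho)^\alpha)=O(\rho^\alpha)$. If the window is in the mode of $i$, their influence on $i$ is thus $O((\rho/d(z,i))^\alpha)$. Altogether, $I(S)=O(\gamma^{m-\alpha}+\tau_1)$. We fix $\gamma$ and $\tau_1$ so that this is at most $\tau$, and apply Thm.~\ref{T:influence}(a).
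\end{proof}

Fix a constant $x_0\ge2$ such that $3(\log2x)^\zeta\le x$ and $3f(3f(x))\le\log x$ for all $x\ge x_0$. Suppose that $j$ is close to two longer links $i$ and $i'$, where $i$ is the shorter of the two. The triangle inequality gives
\begin{equation}\label{E:triangle}
 d(i,i')\le d(i,j)+l_j+d(j,i')\le3l_jf(l_{i'}/l_j).
\end{equation}

\begin{lemma}\label{L:simplicial}
The graph is $O(1)$-simplicial, in the order of increasing link length.
\end{lemma}

\begin{proof}
Consider the later neighbors of a mode of $j$. The other modes of $j$ form one clique. A neighboring link of length at most $x_0l_j$ has an endpoint within distance $f(x_0)l_j$ of $j$. Cover this region by $O(1)$ balls of radius $l_j/2$. Links with endpoints in the same ball are not separated, so their modes form a clique by Lemma~\ref{L:fewsound}.

We show that the remaining neighbors form a single clique. Take two of them, belonging to a link $i$ and a longer link $i'$, and put $x=l_i/l_j>x_0$ and $x'=l_{i'}/l_j$. Since $\log2x'\le\log2x\cdot\log(2x'/x)$, inequality~\eqref{E:triangle} yields
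\[
 d(i,i')\le3l_j(\log2x)^\zeta f(x'/x)\le l_if(l_{i'}/l_i).
\]
So $i$ is close to $i'$. If the two modes were not adjacent, a window $(z,\rho)$ in the mode of $i'$ would admit $i$. Using $l_j\le l_i/2$, we would get
\[
 d(z,j)+\kappa'l_j\le d(z,i)+l_i+\kappa l_i+\kappa'l_i/2=d(z,i)+\kappa'l_i\le\rho .
\]
The window would then admit $j$, although the mode of $i'$ is adjacent to that of $j$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{T:few}]
It remains to bound the cost. Put $\tau_2=\tau_1/(4\kappa'+4)^\alpha$. By Thms.~\ref{T:split} and~\ref{T:influence}(b), a feasible set splits into $O(1)$ sets with $I=O(1)$. Each of these splits into $O(1)$ sets with $I\le\tau_2$: process the links by increasing length, and put each in the class that currently has the least influence on it. Let $S$ be one of the resulting sets. It is separated.

Fix $j\in S$. Consider the links $i\in S$ to which $j$ is close and which have $l_i\ge Rl_j$. As in Lemma~\ref{L:simplicial}, only $O(1)$ of them have $l_i\le x_0l_j$. Let $x_1\le\dots\le x_t\le\Delta$ be the ratios $l_i/l_j$ of the others. Separation and~\eqref{E:triangle} give $x_u<3f(x_{u+1})$, and hence $x_u\le\log x_{u+2}$. As $x_1\ge R$, we get $t=O(\max\{1,\log^*\Delta-\log^*R\})$. Greedy coloring by decreasing length therefore splits $S$ into this many classes, up to a constant factor, such that any close pair within a class has length ratio less than $R$.

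We show that each class is certified. Let $j$ be close to a longer link $i$ of its class, so that $l_j>l_i/R$. Then $i$ has a candidate window $(z,\rho)$ with $d(z,j)\le l_j$ and $(\kappa'+1)l_j\le\rho\le2(\kappa'+1)l_j$. This window admits $j$. Since $I(j,i)\le2^{-\alpha}$, we have $d(z,i)\ge d(i,j)-l_j\ge d(i,j)/2$, and so
\[
 \bigl(\rho/d(z,i)\bigr)^\alpha\le(4\kappa'+4)^\alpha I(j,i).
\]
Summed over all such $j$, this is at most $\tau_1$. These windows thus form a mode of $i$, and the modes so chosen are pairwise non-adjacent.
\end{proof}

\section{Implications}\label{S:implications}

\subsection{Choices of Power and Rate}

Suppose that each link has a finite \emph{menu} of settings, each consisting of a power and a threshold. A set is feasible, or has margin $\epsilon$, if this holds for some choice of settings. This covers rate adaptation, and radios with a limited list of power levels.

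\begin{corollary}\label{C:control}
Fix $\epsilon\in(0,1]$ and consider links in a doubling metric. There is a sound conflict graph that certifies all sets of margin $\epsilon$ and has
\begin{enumerate}[(a)]
\item $\bar n^{O(1)}$ vertices, for menus with $\bar n$ settings in total;
\item $(n\log\Phi)^{O(1)}$ vertices, under power control.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Apply Thm.~\ref{T:main} to one copy of each link for each of its settings, and join all vertices that come from the same link.

(b) Let $\Gamma=2+48\beta n\Phi^\alpha/\epsilon$ and $P_0=\Gamma(N+1)\max_il_i^\alpha$. Give each link the menu of powers $P_0(1+\epsilon/4)^t\le P_0\Gamma^n$, for integers $t\ge0$. It has $O(n\log(n\Phi))$ entries. By (a), it suffices to show that a set $S$ with margin $\epsilon$ under some powers has margin $\epsilon/2$ under powers from the menus.

Initially, $\beta\sum_{j\ne i}(P_j/P_i)(l_i/d_{ji})^\alpha\le1/(1+\epsilon)$ for each $i\in S$. Sort the powers, and reduce to $\Gamma$ every ratio of consecutive powers that exceeds $\Gamma$. Any ratio $P_j/P_i$ that increases in the process ends up at most $1/\Gamma$. So each sum grows by at most $\beta n\Phi^\alpha/\Gamma$. Now scale the least power to $P_0$, and round all powers up to the menu. For the new powers,
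\[
 \frac{\beta l_i^\alpha}{P_i}\Bigl(N+(1+\tfrac\epsilon2)\sum_{j\ne i}\frac{P_j}{d_{ji}^\alpha}\Bigr)
 \le\frac\beta\Gamma+(1+\tfrac\epsilon2)(1+\tfrac\epsilon4)\Bigl(\frac1{1+\epsilon}+\frac{\beta n\Phi^\alpha}{\Gamma}\Bigr)
 \le1-\frac\epsilon{16}+\frac{3\beta n\Phi^\alpha}{\Gamma}\le1.\qedhere
\]
\end{proof}

\subsection{The Price of Abstraction}

\begin{corollary}
For $\epsilon=1/4$, the graphs of Thm.~\ref{T:main} and Corollary~\ref{C:control} have cost at most $3$.
\end{corollary}

\begin{proof}
Let $S$ be feasible, and fix settings that show this. A feasible singleton has every margin, so assume $|S|\ge2$. Then $\mu_i>0$ for all $i\in S$. Apply Thm.~\ref{T:split} with the arc weights $\frac54P_j/(\mu_id_{ji}^\alpha)$ and $W=\frac54$. This partitions $S$ into three sets of margin $1/4$, each of which is certified.
\end{proof}

\noindent\emph{Remark.}
Let $\Lambda_\epsilon$ be the convex hull of the indicator vectors of the sets of margin $\epsilon$. Thus $\Lambda_0$ is the region of link throughputs achievable by time sharing. By Thm.~\ref{T:main}, the stable set polytope of a graph of polynomial size projects onto a region between $\Lambda_\epsilon$ and $\Lambda_0$.

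\subsection{Approximation}

The graphs of Thm.~\ref{T:few} transfer independent set algorithms at a constant loss. For example, Chekuri and Quanrud~\cite{CQ23} give a polynomial-time $O(k)$-approximation for maximizing a non-negative monotone submodular function, given by a value oracle, over the independent sets of a graph with an inductively $k$-independent order. Every $k$-simplicial order is of this kind.

\begin{corollary}
Under power control in a fading metric, a non-negative monotone submodular function can be maximized over the feasible sets within a constant factor, in time polynomial in $n$ and $\log\Delta$.
\end{corollary}

\begin{proof}
Use Thm.~\ref{T:few} with $M=\lceil\log2\Delta\rceil$, in the metric formed by the endpoints. The cost is $O(1)$. The objective, composed with the projection to $L$, is again monotone and submodular. By subadditivity, some certified set attains a constant fraction of the optimum. Now apply~\cite{CQ23}.
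\end{proof}

This includes linear objectives, for which graphs with one mode gave the factor $O(\log^*\Delta)$~\cite{HT15}.

\section{Limitations of Graphs with Few Modes}\label{S:lower}

We show that the tradeoff in Thm.~\ref{T:few} is optimal. We even allow hypergraphs of \emph{rank} $r$, whose edges have at most $r$ vertices and whose independent sets are those containing no edge.

The instance consists of one long link and very many copies of a smaller instance. A few copies are feasible together with the long link. If the cost is to stay the same, the long link must be certified together with a link from each of those copies. Ramsey's theorem turns these small certificates into a large one, which is not feasible.

\begin{theorem}\label{T:lower}
Fix $r\ge2$ and consider power control. For all $M\ge1$ and $X\ge2$, there is a set of at most $X$ links on the line, with $\Delta\le X$, for which every sound hypergraph of rank $r$ with $M$ modes has cost $\Omega(\log^*X-\log^*M)$.
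\end{theorem}

\begin{proof}
We construct link sets $L_t$ in $[0,1]$ and integers $X_t\ge\max\{|L_t|,M,2^t\}$ such that all links of $L_t$ have length at least $1/X_t$, and the following holds.
\begin{quote}
$(*)$ For every sound hypergraph of rank $r$ with $M$ modes on $L_t$, there is a set $S\subseteq L_t$ with $I(S)\le\tau(1-2^{-t})$ that is not a union of fewer than $t$ certified sets.
\end{quote}
Such an $S$ is feasible by Thm.~\ref{T:influence}(a). Feasibility and influence are invariant under scaling and translation, so $(*)$ also holds for scaled copies of $L_t$. We start with a single unit link as $L_1$, and $X_1=\max\{M,2\}$.

Given $L_t$, put $Y=X_t$ and $B=rY^2$. Choose integers $K\ge1$ and $B'\ge B$, polynomially bounded in $Y$, with
\[
 BY(2/K)^\alpha\le\tau/(2Y)\qquad\text{and}\qquad B'>\beta^{-2}\bigl(2(K+1)Y\bigr)^\alpha .
\]
Let $U$ be the least integer such that every coloring of the $r$-subsets of $\{1,\dots,U\}$ with $Y^3+1$ colors has a homogeneous set of size $B'$. For $u=1,\dots,U$, place a copy of $L_t$, scaled by $4^u$, in the interval $[K4^u,(K+1)4^u]$. Add a long link $i$ with $s_i=-(K+1)4^U$ and $r_i=0$. Rescaled to $[0,1]$, this is $L_{t+1}$, and we may take $X_{t+1}=2(K+1)4^UY$. We use the coordinates before rescaling.

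Suppose that a sound hypergraph on $L_{t+1}$ violates $(*)$. Its restriction to copy $u$ is sound, and yields a set $S_u$ as in $(*)$. For a set $F$ of $B$ indices, let $S_F=\{i\}\cup\bigcup_{u\in F}S_u$.

Copies $u<v$ are at distance at least $K4^v/2$, and their links have length at most $4^v$. Hence a link in a copy has influence at most $(2/K)^\alpha$ on any link in another copy, and likewise on $i$. The sets $S_u$, $u\in F$, have at most $BY$ links in total, so
\[
 I(S_F)\le\tau(1-2^{-t})+\tau/(2Y)\le\tau(1-2^{-t-1}).
\]
By assumption, $S_F$ is then a union of at most $t$ certified sets. One of them contains $i$. It must meet every $S_u$ with $u\in F$, since the other $t-1$ sets cannot cover $S_u$.

The \emph{type} of a vertex in a copy consists of its original link in $L_t$ and the index of its mode. There are at most $Y^2$ types. Color an $r$-set of copies by $(a,\phi)$ if mode $a$ of $i$, together with the vertices of type $\phi$ in these $r$ copies, is an independent set. Choose one such color if there are several, and use the color $0$ if there is none. By the preceding paragraph and the pigeonhole principle, any $B$ copies include an $r$-set of nonzero color.

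A homogeneous set of $B'$ copies therefore has a nonzero color $(a,\phi)$. Take mode $a$ of $i$ and the vertices of type $\phi$ in these $B'$ copies. Any $r$ of them lie in an independent set, so together they are independent. By soundness, $\{i\}\cup J$ is feasible for a set $J$ of $B'$ links from distinct copies.

Feasibility requires $P_j/l_j^\alpha\ge\beta P_i/d_{ij}^\alpha$ for each $j\in J$, and $P_i/l_i^\alpha\ge\beta\sum_{j\in J}P_j/d_{ji}^\alpha$. For $j$ in copy $u$, we have $d_{ij}\le2l_i$, $d_{ji}\le(K+1)4^u$ and $l_j\ge4^u/Y$. Eliminating the powers gives
\[
 1\ge\beta^2\sum_{j\in J}\Bigl(\frac{l_il_j}{d_{ij}d_{ji}}\Bigr)^\alpha\ge\frac{\beta^2B'}{(2(K+1)Y)^\alpha}>1 .
\]
This contradiction proves $(*)$ for $t+1$.

By the Erd\H{o}s--Rado bound~\cite{ER52}, $U$ is at most an exponential tower of height $O(r)$ with a polynomial in $Y$ on top. Hence $\log^*X_{t+1}\le\log^*X_t+O(1)$, and $\log^*X_t\le\log^*M+O(t)$. If $X<X_1$, the theorem is trivial. Otherwise, take $L_t$ for the largest $t$ with $X_t\le X$.
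\end{proof}

\end{document}
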